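\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\RandChore}{\mathsf{RandChore}}
\newcommand{\Relay}{\mathsf{Relay}}
\newcommand{\TreeRelay}{\mathsf{TreeRelay}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bA}{\mathbf{A}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Tight Limits on Derandomizing Group-Strategyproof\\
and Efficient Mechanisms for Restricted Additive Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the allocation of indivisible chores to $n$ agents with restricted additive costs: each
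chore costs an agent either zero or a publicly known amount. Sun and Chen gave a randomized
mechanism for this domain that is group-strategyproof in expectation, Pareto optimal and envy-free
up to one item (EF1). We determine how much fairness survives without randomness. Given
sufficiently many chores, every deterministic mechanism that is Pareto optimal and
group-strategyproof (no group can help one member without harming another) has a profile of
identical binary costs at which two agents do all but at most one of arbitrarily many costly
chores. Thus, up to a bounded number of chores, no such mechanism can promise every agent less than
half of his total cost, however large $n$ is. We give a mechanism that attains one half and is EF1
for two agents. For mechanisms under which no group can lower its total expected cost, as is true
of Sun and Chen's, we find the exact trade-off with randomness: with lotteries over at most
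$s\le n/2$ allocations, the best guarantee in expectation is $1/(2s)$.

\medskip\noindent\textbf{Key words:} resource allocation; indivisible chores; mechanism design;
group-strategyproof; derandomization
\end{abstract}

\section{Introduction}

When duties are divided within a team, the effort that a task takes is often known to everyone.
What is private is whether a given member minds doing it. Restricted additive costs model this
situation: every chore has a public inherent cost, and each agent either bears that cost or finds
the chore free. Efficiency requires that a chore go to an agent who finds it free whenever there is
one. Fairness requires that the other chores be spread over the team.

\citet{SC} show that both aims can be met by a mechanism that no group can manipulate. Their
mechanism $\RandChore$ deals out the chores that everyone dislikes by round-robin in a random
order. It is group-strategyproof in expectation, Pareto optimal (PO), ex-ante envy-free and ex-post
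envy-free up to one item (EF1). They motivate the use of randomness by proving that no
deterministic strategyproof (SP) and PO mechanism is equitable up to one item. That result does not
concern envy or proportionality, and they ask whether deterministic mechanisms can achieve EF1 or
proportionality up to one item (PROP1). Since $\RandChore$ also withstands groups, our first
question is the following.

\begin{quote}
How fair can a deterministic, group-strategyproof and efficient mechanism for chores be?
\end{quote}

Between a deterministic mechanism and $\RandChore$ lie the mechanisms that draw from a short list
of allocations. Such a list can be shown to the agents before the draw, which makes the lottery
easy to audit. This raises a second question.

\begin{quote}
How does the attainable fairness depend on the number of allocations in the lottery?
\end{quote}

\subsection{Main results}

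We say that a mechanism \emph{guarantees share $\alpha$} if every agent's expected cost is at most
an $\alpha$ fraction of his cost for all chores, plus the cost of a bounded number of chores.
Giving everything to one agent guarantees share $1$, while EF1 and PROP1 guarantee share $1/n$.

Our main result (Theorem~\ref{thm:det}) is that a deterministic, group-strategyproof (GSP) and PO
mechanism can make real use of only two agents in the worst case. For every $K$, if there are
enough chores, there is a profile of identical binary costs with $K$ costly chores at which two
agents receive at least $K-1$ of them. Hence no share below $1/2$ can be guaranteed. We match this
with a mechanism $\Relay$ for all restricted additive costs (Theorem~\ref{thm:relay}). So the loss
from giving up randomness is exactly a factor $n/2$. Moreover, $\Relay$ is EF1 when $n=2$, so GSP,
PO and EF1 are deterministically compatible for every number of chores if and only if $n=2$.

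For the second question we use \emph{collusion-proofness}: no group can lower its total expected
cost. This is stronger than group-strategyproofness in expectation, and it is the property that
\citet[Lemma~4.8]{SC} prove for $\RandChore$. Among collusion-proof mechanisms whose lotteries have
at most $s\le n/2$ outcomes, the best share is exactly $1/(2s)$ (Theorem~\ref{thm:rand}). In
particular, the guarantees of $\RandChore$ need at least $n/2$ outcomes, and we observe that $n$
are enough.

Two further results concern manipulation by single agents. For restricted additive chores, a
deterministic SP and PO mechanism guarantees share $1/(1+\lfloor\log_2 n\rfloor)$, so GSP cannot be
replaced by SP in the main result. For mixed items with values in $\{-1,0,1\}$, deterministic SP
and PO mechanisms already fail PROP1 once there are more than $n^2$ items. We do not settle whether
SP, PO and EF1 are deterministically compatible for chores when $n\ge3$.

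\subsection{Other related works}

For general additive valuations, deterministic SP mechanisms cannot be EF1 even for two agents
\citep{ABCM}, and \citet{LTWWYZ} transfer such two-agent results between goods and chores. These
impossibilities need a richer domain than ours, as $\Relay$ shows. For binary goods, SP, PO and EF1
are compatible for any number of agents if unwanted goods may be discarded \citep{HPPS,BEF}. For
chores, \citet{ALW} and \citet{LTWZ} study truthful approximation of the maximin share without
requiring PO, and \citet{LWZ} obtain strong fairness and efficiency guarantees for binary costs.

Apart from \citet{SC}, the closest results concern a \emph{divisible} chore with piecewise uniform
costs, the continuous analogue of binary costs. \citet{BHS} give an SP, PO and envy-free mechanism
for two agents, and \citet{Francis} gives an SP, PO and proportional mechanism for any number of
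agents. Both move a cut point until two quantities balance exactly, which is not available for
indivisible chores of unequal costs. Neither considers groups. We know of no earlier lower bound on
proportionality for GSP mechanisms with binary additive chores.

Several of our tools have precedents. Using Ramsey's theorem to make an arbitrary procedure depend
only on relative order goes back at least to \citet{Yao}. Collusion-proofness is a group version of
the bribe-proofness of \citet{Schummer}. Mechanism $\Relay$ is related to the Balanced Like
mechanism for online allocation of goods, which is SP for two agents with binary values
\citep{AAGW}. Our tree mechanism adapts the pseudo-LRU rule for cache replacement.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:det} and~\ref{sec:relay} contain the
deterministic lower and upper bounds. Section~\ref{sec:rand} treats lotteries with few outcomes,
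Section~\ref{sec:sp} treats individual manipulation, and Section~\ref{sec:concl} concludes. Two
proofs appear in the appendix.

\section{Preliminaries}\label{sec:prelim}

There is a set $N=\{1,\ldots,n\}$ of $n\ge2$ agents and a set $E=\{e_1,\ldots,e_m\}$ of chores,
ordered by index. Each chore has a public inherent cost, with $w(e_1)\ge\cdots\ge w(e_m)>0$, and we
write $w(T)=\sum_{e\in T}w(e)$. The private \emph{type} of agent $i$ is the set $Z_i\subseteq E$ of
chores that are \emph{free} for him; the other chores are \emph{costly} for him. His cost for a
bundle $T$ is $c_i(T)=w(T\setminus Z_i)$. This is the $1$-restricted additive domain of \citet{SC},
written with costs in place of negative values. Costs are \emph{binary} if $w(e)=1$ for all $e$.

A chore is \emph{common} at a profile $\bZ=(Z_1,\ldots,Z_n)$ if it is costly for every agent. For
$C\subseteq E$, let $\bZ^C$ be the profile in which every agent has type $E\setminus C$. At $\bZ^C$
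the chores in $C$ are common and the rest are free for everyone.

An allocation $\bA=(A_1,\ldots,A_n)$ is a partition of $E$. A deterministic mechanism maps each
reported profile to an allocation, and a randomized mechanism maps it to a lottery over
allocations. A mechanism has \emph{support at most $s$} if each of its lotteries has at most $s$
outcomes. Both the outcomes and their probabilities may depend on the reports. The \emph{load}
$\ell_i(\bZ)$ is the expected cost of agent $i$ when $\bZ$ is both the true and the reported
profile.

\subsection{Strategyproofness}

\begin{definition}[SP and GSP]
A deterministic mechanism is group-strategyproof if there is no profile at which a group of agents,
with the other reports fixed, can report so that no member's cost rises and some member's cost
falls. It is strategyproof if this holds for groups of size one.
\end{definition}

This is the definition of GSP used by \citet{SC}. Note that a manipulating group may include
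members who are indifferent, and members who report truthfully.

\begin{definition}[CP]
A mechanism is collusion-proof if, for every group and all reports of the other agents, truthful
reporting minimizes the sum of the expected costs of the group's members.
\end{definition}

Every deterministic CP mechanism is GSP.

\subsection{Efficiency and fairness}

An allocation is PO if no other allocation lowers some agent's cost without raising another's. In
our domain, this holds exactly when every chore that is not common goes to an agent for whom it is
free. Indeed, any other allocation is improved by moving one chore, while these allocations
minimize total cost. Consequently, \emph{the loads of a PO mechanism add up to the inherent cost of
the common chores}.

\begin{definition}[EF1 and PROP1]
An allocation is EF1 if, for all agents $i,j$, deleting at most one chore from $A_i$ brings its
cost for $i$ to at most $c_i(A_j)$. It is PROP1 if, for every $i$, deleting at most one chore from
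$A_i$ brings its cost for $i$ to at most $c_i(E)/n$.
\end{definition}

\begin{definition}[Share]\label{def:share}
Fix $n$, and consider a mechanism defined for every number of chores. It guarantees share
$\alpha\ge0$ if there is a constant $\beta\ge0$, independent of $m$ and $w$, such that
$\ell_i(\bZ)\le\alpha\,c_i(E)+\beta\,w(e_1)$ for every profile $\bZ$ and agent $i$.
\end{definition}

EF1 implies PROP1. A mechanism guarantees share $1/n$ if all its outcomes are PROP1, or if it is
proportional in expectation.

Our lower bounds for chores rely on the following classical result.

\begin{theorem}[\citealp{Ramsey}]\label{thm:ramsey}
For all positive integers $r,q,K$ there is an $m_0$ with the following property. If the $r$-element
subsets of a set of size at least $m_0$ are colored with $q$ colors, then there is a $K$-element
subset all of whose $r$-element subsets have the same color.
\end{theorem}

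\section{An impossibility result for deterministic mechanisms}\label{sec:det}

Costs are binary in this section. We make no assumption of anonymity or of symmetry among the
chores.

\begin{theorem}\label{thm:det}
For all $n\ge2$ and $K\ge3$ there is an $m_0$ such that the following holds for $m\ge m_0$ binary
chores. For every deterministic \textnormal{GSP} and \textnormal{PO} mechanism, there is a set $C$
of $K$ chores such that, at the profile $\bZ^C$, two agents together receive at least $K-1$ chores
of $C$.
\end{theorem}

Fix such a mechanism, and let $\bA^C$ be its allocation at $\bZ^C$. We prepare the proof with two
lemmas, which use only groups of at most two agents. The first describes how one agent's report
affects the others.

\begin{lemma}\label{lem:mono}
Let $\bZ'$ be obtained from $\bZ$ by adding a chore $e\notin Z_i$ to $Z_i$.
\begin{itemize}
\item[(i)] If $e$ is common at $\bZ$, then $\ell_j(\bZ')\le\ell_j(\bZ)$ for all $j\ne i$.
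\item[(ii)] If $e$ is not common at $\bZ$, then $\ell_j(\bZ')\ge\ell_j(\bZ)$ for all $j\ne i$.
\end{itemize}
\end{lemma}

\begin{proof}
Every bundle costs type $Z_i$ either the same as it costs type $Z'_i$, or one more. Applying SP to
each of the two types gives $\ell_i(\bZ')\le\ell_i(\bZ)\le\ell_i(\bZ')+1$. Loads are integers, so
$\delta=\ell_i(\bZ)-\ell_i(\bZ')$ is $0$ or $1$. For $j\ne i$, let $d_j=\ell_j(\bZ')-\ell_j(\bZ)$.

If $\delta=0$, then at the true profile $\bZ'$ agent $i$ loses nothing by reporting $Z_i$. By GSP
for the group $\{i,j\}$, this cannot help $j$, so $d_j\le0$ for all $j\ne i$. If $\delta=1$, then
at the true profile $\bZ$ agent $i$ loses nothing by reporting $Z'_i$, and likewise $d_j\ge0$ for
all $j\ne i$. In either case, no two of the numbers $d_j$ have opposite signs. By PO, their sum is
$\delta-1\le0$ in case (i) and $\delta\ge0$ in case (ii). Both claims follow.
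\end{proof}

The second lemma links the allocation of costly chores to the allocation of chores that nobody
minds.

\begin{lemma}\label{lem:swap}
For all $D\subseteq C\subseteq E$ and every agent $j$,
\begin{equation}\label{eq:swap}
|A^C_j\cap D|\le|A^D_j\cap C|.
\end{equation}
\end{lemma}

\begin{proof}
Define a profile $\bY$ by $Y_i=(E\setminus C)\cup(A^C_i\setminus D)$ for all $i$. Its set of common
chores is $D$. We first show that $\ell_i(\bY)=|A_i^C\cap D|$ for every $i$.

Fix $i$ and move from $\bZ^C$ to $\bY$, changing the type of agent $i$ first. After this change he
can still obtain $A_i^C$ by reporting $E\setminus C$, so his load is at most $|A_i^C\cap D|$. Now
enlarge the types of the other agents one chore at a time. The bundles of $\bA^C$ are disjoint, so
each chore is common just before it is added. Lemma~\ref{lem:mono}(i) gives
$\ell_i(\bY)\le|A_i^C\cap D|$. Both sides sum to $|D|$ over all $i$, so equality holds for every
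$i$.

Next, starting from $\bY$, enlarge the type of every agent other than $j$ to $E\setminus D$. None
of the added chores is common. By Lemma~\ref{lem:mono}(ii), the load of $j$ at the resulting
profile is at least $|A_j^C\cap D|$. At that profile he can report $E\setminus D$ and obtain
$A_j^D$, which costs him $|A_j^D\setminus Y_j|\le|A_j^D\cap C|$. Now SP gives~\eqref{eq:swap}.
\end{proof}

It remains to find a set $C$ on which, for every pair $D\subseteq C$, the chores of $C\setminus D$
go to very few agents.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Color each triple $e<f<g$ of chores by a list $(p_1,p_2,r_0,r_1,r_2)\in N^5$. Here $p_1$, $p_2$ and
$r_2$ are the recipients of $e$, $f$ and $g$ in $\bA^{\{e,f\}}$. Agent $r_0$ is the recipient of
$e$ in $\bA^{\{f,g\}}$, and $r_1$ is the recipient of $f$ in $\bA^{\{e,g\}}$. For large $m$,
Theorem~\ref{thm:ramsey} gives $K+1$ chores whose triples all have the same color. Let $C$ consist
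of the first $K$ of them. For every pair $D=\{f,g\}\subseteq C$ with $f<g$, the allocation $\bA^D$
then distributes $C$ as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Chores of $C$ & before $f$ & $f$ & between $f$ and $g$ & $g$ & after $g$\\
Recipient & $r_0$ & $p_1$ & $r_1$ & $p_2$ & $r_2$\\
\bottomrule
\end{tabular}
\end{center}
Call these five positions \emph{roles}. We bound $|A_j^C\cap C|$ for an agent $j$ with at most one
role.

If $j$ has no role, the right side of~\eqref{eq:swap} is zero for every pair $D\subseteq C$. Hence
he receives no chore of $C$ in $\bA^C$.

Suppose that his only role is $r_0$, $r_1$ or $r_2$. The right side of~\eqref{eq:swap} is then zero
whenever $D$, respectively, contains the first chore of $C$, consists of two consecutive chores of
$C$, or contains the last chore of $C$. In each case these pairs cover $C$. So again he receives no
chore of $C$ in $\bA^C$.

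If his only role is $p_1$ or $p_2$, the right side of~\eqref{eq:swap} is $1$ for every pair
$D\subseteq C$. Hence he receives at most one chore of $C$ in $\bA^C$.

At most two agents have two or more roles. If two do, then at most one other agent has a role, and
those two receive at least $K-1$ chores of $C$. Otherwise, since $K\ge3$, exactly one agent has two
or more roles. He and $p_1$ (or any second agent, if he is $p_1$) receive all of $C$ except for at
most one chore held by $p_2$.
\end{proof}

\begin{corollary}\label{cor:det}
For binary chores and any $n\ge2$, no deterministic \textnormal{GSP} and \textnormal{PO} mechanism
guarantees a share below $1/2$. If $n\ge3$ and $m$ is sufficiently large, no such mechanism is
\textnormal{PROP1} or \textnormal{EF1}.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:det}, some agent has load at least $\lfloor K/2\rfloor$, and his cost for $E$
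is $K$. Letting $K$ grow proves the first claim. For the second, take $K=8$. After deleting one
chore, this agent still has cost at least $3>8/n$.
\end{proof}

Taking $K=2n$ gives a profile at which some load is at least $n$, although every load could be $2$.
So these mechanisms also miss the optimal egalitarian welfare by a factor of at least $n/2$,
whereas every outcome of $\RandChore$ is within a factor $2$ \citep[Theorem~4.4]{SC}.

\section{A deterministic mechanism for indivisible chores}\label{sec:relay}

We return to arbitrary inherent costs and show that share $1/2$ is attainable. Mechanism $\Relay$
(Algorithm~\ref{alg:relay}) divides the common chores between agents $1$ and $2$ by means of a
token. Plain alternation on the common chores would not be SP, because an agent could declare a
free chore costly and spend his turn on it. In $\Relay$, the holder passes the token whenever he
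receives a chore, whether or not he reported it free. To keep this fair, the other agent has the
first claim on free chores.

\begin{algorithm}[ht]
\caption{$\Relay$}\label{alg:relay}
\begin{algorithmic}[1]
\STATE Collect the reports and give the token to agent $1$.
\FOR{$t=1,\ldots,m$}
\STATE Let $h\in\{1,2\}$ be the holder of the token.
\STATE Assign $e_t$ to the first agent in the list $(3-h,\,h,\,3,\,4,\ldots,n)$ who reports it
free. If there is none, assign $e_t$ to $h$.
\STATE If $h$ received $e_t$, pass the token to agent $3-h$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:relay}
For restricted additive chores and any $n\ge2$, mechanism $\Relay$ is \textnormal{CP} (hence
\textnormal{GSP}) and \textnormal{PO}, and it guarantees share $1/2$. For $n=2$ it is
\textnormal{EF1}.
\end{theorem}

Pareto optimality is immediate from the assignment rule. The other claims follow from two
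propositions. The first rests on the fact that holding the token is never worse than doing the
largest remaining chore. Its proof is in Appendix~\ref{app:relay}.

\begin{proposition}\label{prop:cp}
Mechanism $\Relay$ is \textnormal{CP}.
\end{proposition}

\begin{proposition}\label{prop:fair}
Under $\Relay$, agents $3,\ldots,n$ have load zero. Each agent $i\in\{1,2\}$ satisfies the
\textnormal{EF1} condition towards agent $3-i$ and has load at most $(c_i(E)+w(e_1))/2$.
\end{proposition}

\begin{proof}
Only agents $1$ and $2$ receive common chores. Let $f_1,\ldots,f_k$ be those received by $i$, in
order; we may assume $k\ge1$. For $q<k$, agent $i$ passes the token at $f_q$ and holds it again at
$f_{q+1}$. In between, agent $3-i$ must receive a chore $g_q$ while holding the token. Agent $i$
was first in the list at that step, so $g_q$ is costly for him. Moreover, $w(g_q)\ge w(f_{q+1})$.
The chores $g_q$ are distinct, and therefore
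\[
c_i(A_i\setminus\{f_1\})\le c_i(A_{3-i})\le c_i(E)-c_i(A_i).
\]
Both claims about agent $i$ follow.
\end{proof}

For two agents with restricted additive costs, Theorem~\ref{thm:relay} answers the question of
\citet{SC} positively. Their impossibility for equitability, which has two agents and binary costs,
does not extend to EF1.

\section{Randomized mechanisms with small support}\label{sec:rand}

One allocation is enough to share the work between two agents. We now show that, under
collusion-proofness, each further allocation in the lottery is worth exactly two more agents.

\begin{theorem}\label{thm:rand}
Let $n\ge2$ and $s\ge1$.
\begin{itemize}
\item[(i)] If a \textnormal{CP} mechanism for binary chores has support at most $s$ and guarantees
share $\alpha$, then $\alpha\ge1/(2s)$.
\item[(ii)] If $s\le n/2$, there is a \textnormal{CP} mechanism for restricted additive chores that
has support at most $s$, returns only \textnormal{PO} allocations and guarantees share $1/(2s)$.
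\end{itemize}
\end{theorem}

Part (i) does not assume PO. Nor does it assume that the mechanism is a lottery over truthful
deterministic mechanisms. Fix a mechanism as in part (i), and let $x_j^C(T)$ be the expected number
of chores of $T$ that agent $j$ receives at $\bZ^C$. We first recover Lemma~\ref{lem:swap}.

\begin{lemma}\label{lem:rswap}
For all $D\subseteq C\subseteq E$ and every agent $j$, we have $x_j^C(D)\le x_j^D(C)$.
\end{lemma}

\begin{proof}
Let $j$ have type $E\setminus C$, and let all other agents have type $E\setminus D$. The chores in
$D$ are common, so the loads add up to at least $|D|$. By all reporting $E\setminus C$, the group
$N\setminus\{j\}$ obtains total expected cost $|D|-x_j^C(D)$. By CP, its total load is no larger,
so the load of $j$ is at least $x_j^C(D)$. On the other hand, $j$ obtains expected cost $x_j^D(C)$
by reporting $E\setminus D$, so his load is at most $x_j^D(C)$.
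\end{proof}

We will apply this to sets $D$ that are larger than pairs. For $D\subseteq C$ with $|D|=L$ and for
$0\le t\le L$, let \emph{gap $t$} of $D$ be the set of chores of $C\setminus D$ that are preceded
by exactly $t$ chores of $D$.

\begin{lemma}\label{lem:gaps}
Let $|C|\ge L$, $G\subseteq\{0,\ldots,L\}$ and $T\subseteq C$, with $|T|\le L-|G|$. There is a set
$D$ with $T\subseteq D\subseteq C$ and $|D|=L$ whose gap $t$ is empty for every $t\in G$.
\end{lemma}

\begin{proof}
Scan $C$ in order, in phases $t=0,\ldots,L$. If $t\notin G$, begin phase $t$ by skipping chores
until either the next chore is in $T$ or $|C|-L$ chores have been skipped in total. If $t\in G$,
skip nothing. Then, if $t<L$, put the next chore into $D$. At most $|C|-L$ chores are ever skipped,
so the scan does not run out of chores.

There are $L+1-|G|>|T|$ phases with $t\notin G$. If the limit on skips were never reached, each of
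them would stop at a different chore of $T$, which is impossible. So exactly $|C|-L$ chores are
skipped and the other $L$ form $D$. No chore of $T$ is skipped, and gap $t$ consists of the chores
skipped in phase $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
(i) Let $\beta$ be as in Definition~\ref{def:share}, and fix integers $K>L\ge1$. Color each set
$F=\{f_0<\cdots<f_L\}$ of $L+1$ chores by the list $(R_0,\ldots,R_L)$, where $R_t$ is the set of
agents who receive $f_t$ with positive probability at $\bZ^{F\setminus\{f_t\}}$. The support bound
gives $|R_t|\le s$. For large $m$, Theorem~\ref{thm:ramsey} provides a set $C$ of $K$ chores on
which the color is constant. Thus, for every $D\subseteq C$ of size $L$, only agents in $R_t$ can
receive a chore in gap $t$ of $D$ at $\bZ^D$.

For each agent $j$, let $G_j=\{t:j\in R_t\}$. Let $a_j=x_j^C(C)$ be his load at $\bZ^C$, and let
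$\sigma_j$ be the number of chores of $C$ that he receives there with positive probability. Then
\begin{equation}\label{eq:sums}
\sum_j a_j=K,\qquad \sum_j\sigma_j\le sK,\qquad \sum_j|G_j|\le s(L+1).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
(L-|G_j|)\,a_j\le(\sigma_j+L)(\alpha L+\beta).
\end{equation}
This is clear if $k=L-|G_j|$ is not positive. Otherwise, take any $T\subseteq C$ with $|T|\le k$,
and let $D$ be given by Lemma~\ref{lem:gaps} with $G=G_j$. Agent $j$ receives no chore of
$C\setminus D$ at $\bZ^D$. By Lemma~\ref{lem:rswap} and the share guarantee at $\bZ^D$,
\[
x_j^C(T)\le x_j^C(D)\le x_j^D(C)=x_j^D(D)\le\alpha L+\beta.
\]
The $\sigma_j$ chores that contribute to $a_j$ can be covered by at most $\sigma_j/k+1$ such sets
$T$. Multiplying by $k\le L$ gives~\eqref{eq:claim}.

The share guarantee at $\bZ^C$ also gives $|G_j|\,a_j\le|G_j|(\alpha K+\beta)$. Add this
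to~\eqref{eq:claim}, sum over $j$ and use~\eqref{eq:sums} to obtain
\[
LK\le(sK+nL)(\alpha L+\beta)+s(L+1)(\alpha K+\beta).
\]
This holds for all $K>L\ge1$. Divide by $LK$, let $K\to\infty$ and then let $L\to\infty$. The
result is $1\le2s\alpha$.

(ii) Fix $s$ disjoint pairs of agents. Choose one uniformly at random and run $\Relay$ with that
pair in place of agents $1$ and $2$. The choice does not depend on the reports, so CP is inherited
from $\Relay$, and every outcome is PO. An agent has positive cost only if his pair is chosen. By
Proposition~\ref{prop:fair}, his load is at most $(c_i(E)+w(e_1))/(2s)$.
\end{proof}

It follows that a CP mechanism that is ex-ante proportional, or ex-post PROP1, needs support at
least $n/2$ when there are many chores. Support $n$ suffices for both at once. In $\RandChore$, use
a uniformly random cyclic shift of $(1,\ldots,n)$ as the round-robin order, and give each chore
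that is not common to the lowest-indexed agent who reports it free. Each agent's cost under
truthful reporting has the same distribution as before. This variant is also CP. A truthful group
$S$ pays only for the common chores, each with probability $|S|/n$, and after a misreport each such
chore either remains common or goes to a member of $S$.

\section{Deterministic mechanisms facing individual manipulation}\label{sec:sp}

We now ask only for SP. For chores, this lets us pass the barrier of one half by arranging several
tokens in a tree. Fix a binary tree whose leaves are the agents, in which every internal node has
two children and every leaf has depth at least $\lfloor\log_2n\rfloor$. Each internal node carries
an arrow that points to one of its children.

\begin{algorithm}[ht]
\caption{$\TreeRelay$}\label{alg:tree}
\begin{algorithmic}[1]
\STATE Collect the reports and point every arrow to the left child.
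\FOR{$t=1,\ldots,m$}
\STATE Let $F$ be the set of agents who report $e_t$ free.
\STATE If $F=\emptyset$, let $u$ be the leaf reached by following the arrows from the root.
Otherwise let $u$ be the lowest common ancestor of $F$.
\STATE If $u$ is a leaf, assign $e_t$ to $u$. Otherwise assign $e_t$ to the lowest-indexed agent of
$F$ in the subtree of the child to which the arrow at $u$ does not point.
\STATE Turn the arrow at every proper ancestor of $u$ so that it points away from $u$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tree}
For restricted additive chores, mechanism $\TreeRelay$ is \textnormal{SP} and \textnormal{PO}, and
it guarantees share $1/(1+\lfloor\log_2n\rfloor)$.
\end{theorem}

The proof is in Appendix~\ref{app:tree}. For $n\ge4$ the share is at most $1/3$, so
Theorem~\ref{thm:det} fails if GSP is weakened to SP.

For mixed items, no groups are needed for an impossibility. Let agents have additive valuations
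$v_i$ with $v_i(e)\in\{-1,0,1\}$, a special case of the M-restricted domain of \citet{SC}. Here
PROP1 requires that $v_i(A_i)$ reach $v_i(E)/n$ after adding or deleting at most one item.

\begin{theorem}\label{thm:mixed}
For $n\ge2$ agents and $m$ mixed items with values in $\{-1,0,1\}$, every deterministic
\textnormal{SP} and \textnormal{PO} mechanism has a profile at which
$v_j(A_j)\le v_j(E)/n-m/n^2$ for some agent $j$. It is therefore not \textnormal{PROP1} if
$m>n^2$.
\end{theorem}

\begin{proof}
We begin as in the proof of \citet[Theorem~3.2]{SC}, with all values equal to $-1$. Some agent, say
agent $1$, receives a bundle $B$ with $|B|\le m/n$. Change his values on $B$ to $1$. Now $B$ is his
unique best bundle, and he can obtain it with his old report. By SP he still receives $B$. Hence
some agent $j\ne1$ receives at least $(m-|B|)/(n-1)$ items.

Next change the values of agent $j$ on $B$ to $0$. By PO, agent $1$ still receives every item of
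$B$. Agent $j$ receives no fewer items than before, since otherwise his old type would gain by
reporting the new one. Thus $v_j(A_j)\le-(m-|B|)/(n-1)$, while $v_j(E)/n=-(m-|B|)/n$. The shortfall
is at least $(m-|B|)/(n(n-1))\ge m/n^2$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have measured what randomness contributes to group-strategyproof and efficient allocation of
restricted additive chores. Without it, the best share is $1/2$ for every number of agents, in
place of the $1/n$ achieved by $\RandChore$. Under collusion-proofness, lotteries over $s\le n/2$
allocations improve this to exactly $1/(2s)$. Both lower bounds come from one inequality, which
ties an agent's costly chores to the chores he is given when nobody minds them.

Three questions remain. First, can a deterministic SP and PO mechanism for restricted additive
chores be EF1 or PROP1 when $n\ge3$? Second, does Theorem~\ref{thm:rand}(i) hold for $s\ge2$ if
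collusion-proofness is replaced by group-strategyproofness in expectation together with PO? Third,
our use of Ramsey's theorem requires a very large number of chores, and it would be useful to know
whether polynomially many are enough.

\appendix
\section{Appendix}

\subsection{For Section~\ref{sec:relay}: proof of Proposition~\ref{prop:cp}}\label{app:relay}

Fix a group $S$, and regard the reports of the agents outside $S$ as their true types. Write
$w_t=w(e_t)$.

Suppose that everyone reports truthfully on $e_t,\ldots,e_m$. Let $\Delta_t$ be agent $1$'s cost
from these chores if he holds the token before step $t$, minus his cost from them if he does not.
The costs of agents $1$ and $2$ from these chores have a fixed sum, so $\Delta_t$ is also the extra
cost to agent $2$ of holding the token. All other agents have cost zero. We have $\Delta_{m+1}=0$
and
\[
\Delta_t=\begin{cases}
w_t-\Delta_{t+1}&\text{if $e_t$ is common},\\
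0&\text{if $e_t$ is free for exactly one of agents $1$ and $2$},\\
\Delta_{t+1}&\text{otherwise}.
\end{cases}
\]
Indeed, in the second case the token ends the step with the agent for whom $e_t$ is costly, whoever
held it before. In the third case it does not move. Since the $w_t$ are nonincreasing, backward
induction gives $0\le\Delta_t\le w_t$, and hence $0\le\Delta_{t+1}\le w_t$.

The reports on $e_t$ are used only at step $t$. We can therefore correct the reports of $S$ one
chore at a time, from the last chore to the first. It suffices to show that, whoever holds the
token before step $t$, lying about $e_t$ does not help $S$ when all later reports are truthful.

\medskip\noindent\textbf{Case 1:} $S$ contains both or neither of agents $1$ and $2$. The later
cost of $S$ does not depend on the token. Under truthful reports, $S$ pays at step $t$ only if
$e_t$ is common and the holder is in $S$. In that event, $e_t$ goes to a member of $S$ whatever $S$
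reports. So lying does not help.

\medskip\noindent\textbf{Case 2:} $S$ contains $i\in\{1,2\}$ but not $i'=3-i$. Up to a constant,
the cost of $S$ is its cost at step $t$, plus $\Delta_{t+1}$ if $i$ holds the token after the step.
Under truthful reports this quantity is at most $w_t$, because if $S$ pays for $e_t$ then $i$
passes the token. A profitable lie must therefore cost $S$ nothing at step $t$.

If $e_t$ is common and $i$ is the holder, every report makes $S$ pay for $e_t$, so no lie is
profitable. In all other situations truthful reports cost nothing at step $t$. A profitable lie
must then leave the token with $i'$, while truthful reports leave it with $i$. There are two
possibilities.

If $i$ is the holder, the lie must make him receive $e_t$ at no cost. Then $e_t$ is free for $i$,
and it is costly for $i'$, who is first in the list. But then truthful reports also pass the token
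to $i'$.

If $i'$ is the holder, truthful reports must give $e_t$ to $i'$. So $e_t$ is costly for $i$, and it
is either free for $i'$ or common. If it is free for $i'$, a lie can divert it only to $i$. If it
is common, a lie can divert it only to a member of $S$. Either way, $S$ pays at step $t$.

Hence no lie is profitable. \qed

\subsection{For Section~\ref{sec:sp}: proof of Theorem~\ref{thm:tree}}\label{app:tree}

If $F\ne\emptyset$ and $u$ is internal, both subtrees below $u$ meet $F$. So the mechanism is well
defined, and it assigns $e_t$ to a member of $F$ whenever $F\neq\emptyset$. This proves PO.

Fix an agent $i$ and the reports of the others. Let $u_0,\ldots,u_d=i$ be the path from the root to
$i$, and let $M=2^d$. For $k<d$, let $b_k=1$ if the arrow at $u_k$ points towards $i$, and $b_k=0$
otherwise. We track
\[
y=M\cdot(\text{number of truly costly chores that $i$ has received})+\sum_{k<d}2^kb_k .
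\]
Write $[y]_k=2^k\lfloor y/2^k\rfloor$ for $y$ with its $k$ lowest bits cleared.

If nobody reports $e_t$ free, the step increases $\sum_k2^kb_k$ by one modulo $M$, and $i$ receives
$e_t$ exactly when all $b_k$ were $1$. If only $i$ reports it free, he receives it and all $b_k$
become $0$.

Now suppose that the set $G$ of other agents who report $e_t$ free is nonempty, with lowest common
ancestor $g$. If $g=u_k$ for some $k$, the step clears $b_0,\ldots,b_{k-1}$ whatever $i$ reports,
and $i$ can receive $e_t$ only by reporting it free. Otherwise, let $u_k$ be the lowest common
ancestor of $g$ and $i$. The step again clears $b_0,\ldots,b_{k-1}$. If $i$ reports $e_t$ costly,
he does not receive it and $b_k$ becomes $1$. If he reports it free, $b_k$ is unchanged and he
receives $e_t$ exactly when $b_k=0$. The new value of $y$ is therefore as follows.

\begin{center}
\begin{tabular}{llll}
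\toprule
Other agents & $e_t$ for $i$ & Truthful report & False report\\
\midrule
$G=\emptyset$ & costly & $y+1$ & $[y]_d+M$\\
$G=\emptyset$ & free & $[y]_d$ & at least $[y]_d$\\
$g=u_k$ & either & $[y]_k$ & at least $[y]_k$\\
$g$ off the path & free & $[y]_k$ & $[y]_{k+1}+2^k$\\
$g$ off the path & costly & $[y]_{k+1}+2^k$ & $[y]_{k+1}+2^k$ or $[y]_{k+1}+M$\\
\bottomrule
\end{tabular}
\end{center}

The row and the index $k$ depend only on the type of $i$ and the reports of the others. In every
row, the truthful entry is nondecreasing in $y$ and is at most the false entry. By induction on
$t$, truthful reporting minimizes $y$ after every step $t$. It therefore also minimizes
$q_t=\lfloor y/M\rfloor$, the number of costly chores that $i$ receives among $e_1,\ldots,e_t$.
Setting $w(e_{m+1})=0$, his cost equals
\[
\sum_{t=1}^m\bigl(w(e_t)-w(e_{t+1})\bigr)\,q_t .
\]
All coefficients are nonnegative, so the mechanism is SP.

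Finally, let $i$ report truthfully. He receives a costly chore only when all $d$ bits are $1$, and
they are all $0$ afterwards. Each step raises at most one bit from $0$ to $1$. This happens only in
the first and last rows, at a chore that is costly for $i$ and goes to another agent. So between
two consecutive costly chores of $i$ there are at least $d$ such chores, each costing at least as
much as the later of the two. Hence $(d+1)(\ell_i(\bZ)-w(e_1))\le c_i(E)$. Since
$d\ge\lfloor\log_2n\rfloor$, the share guarantee follows. \qed

\end{document}
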